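# Which Multiscale Flows of One-Homogeneous Regularizations Are Variational?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when the scale space flow or the inverse scale space flow of a convex regularization, stopped at a fixed time, solves a penalized least squares problem for all data. The penalty may be any function, convex or not. For nonnegative, one-homogeneous, lower semicontinuous regularizations with dense domain in a Hilbert space, the answer is the same for both flows: this happens if and only if every subgradient of minimal norm is an eigenvector. The scale space flow then solves the problem with the original regularization, so a change of penalty never helps. The inverse scale space flow then globally solves a generally nonconvex problem, whose penalty is the squared norm of the minimal subgradient. For finite polyhedral functions, homogeneous or not, we show that the scale space flow is variational at all times if and only if, along almost every trajectory, any two jumps of the velocity are parallel or orthogonal. Finally, we derive an explicit criterion for $\|Tu\|_1$ and determine all weighted graphs on which the total variation flows are variational.

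**Key words:** Scale Space, Inverse Scale Space, Proximal Maps, Polyhedral Functions, Nonconvex Penalties, Total Variation

## 1 Introduction

A convex regularization $J$ can be used to filter data $f$ in three standard ways. One can minimize $\frac12\|u-f\|^2+tJ(u)$, run the scale space flow (the gradient flow of $J$ starting at $f$), or run the inverse scale space flow of [BGOX06]. Only the first method comes with an objective function that says which solutions it prefers.

In [MB11] Möller and Burger solved both flows exactly for polyhedral $J$. Theorem 7 of that preprint states that the scale space flow solves the variational problem whenever $J^*$ is the indicator function of a polytope. This statement needs an additional hypothesis. Sufficient conditions were given in [BGM+16, BBCN21], and counterexamples for the total variation in [Jal16, KSS19].

Such counterexamples only show that the flow does not solve the problem with penalty $tJ$. The flow of $\frac12\|u\|^2$ does not do so either, but it solves the problem with penalty $\frac12(e^t-1)\|u\|^2$. Similarly, the inverse scale space flow of $\|u\|_1$ is hard thresholding, which solves a problem with a multiple of the nonconvex penalty $\|u\|_0$. This suggests a question that seems not to have been studied:

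*For which $J$ is there some penalty $R$, independent of the data, such that the flow at a given time solves*

$$\frac12\|u-f\|^2+R(u)\to\min_u \tag{1.1}$$

*for every $f$?*

We answer this question for both flows when $J$ is nonnegative and one-homogeneous, in the sense of Definition 1 below. The result is a dichotomy (Conclusion 1). Either neither flow solves a problem of the form (1.1) at any positive time, or both do at all times. In the second case the penalties can be taken to be $tJ(u)$ for the scale space flow at time $t$, and

$$\frac1{2\tau^2}\min\{\|p\|^2 \mid p\in\partial J(u)\}$$

for the inverse scale space flow at time $\tau$. For the $\ell^1$ norm this minimum is $\|u\|_0$, and for the nuclear norm it is the rank. Anisotropic total variation on a pixel grid of size at least $2\times3$ belongs to the first case.

The remaining sections are arranged as follows. Section 2 recalls the flows and the known equivalence results, and Section 3 provides two lemmas. Sections 4 and 5 treat the scale space flow and the inverse scale space flow, respectively. In Section 6 we drop homogeneity and consider the scale space flow of an arbitrary finite polyhedral function. Section 7 makes the criterion explicit for $\|Tu\|_1$, for sparse regression and for graphs.

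## 2 Scale Space and Inverse Scale Space Flows

### 2.1 The three methods

Throughout, $H$ is a real Hilbert space and $J:H\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous with dense domain. For $H=\mathbb R^n$ this means that $J$ is a finite convex function. If $\partial J(u)\neq\emptyset$, we write $\partial^\circ J(u)$ for its element of minimal norm, the *minimal subgradient*. Otherwise we set $\|\partial^\circ J(u)\|=\infty$. The variational method is

$$P_tf=\arg\min_u\ \frac12\|u-f\|^2+tJ(u), \tag{2.1}$$

and the scale space flow $S_tf=u(t)$ is given by

$$\partial_tu(t)=-p(t),\qquad p(t)\in\partial J(u(t)),\qquad u(0)=f. \tag{2.2}$$

We use the following standard facts [Bre73, Proposition 2.6, Theorems 3.1 and 3.2].

- The maps $S_t$ form a semigroup of nonexpansive maps, and $u$ is continuous on $[0,\infty)$.
- The functions $u(t)$ and $J(u(t))$ are locally Lipschitz on $(0,\infty)$. At every $t>0$ their right derivatives are $-p(t)$ and $-\|p(t)\|^2$, where $p(t)=\partial^\circ J(u(t))$.
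- The function $p$ is right continuous, and $\|p\|$ is nonincreasing.
- If $\partial J(v)\neq\emptyset$, then $(v-P_tv)/t\to\partial^\circ J(v)$ as $t\to0$.

**Definition 1.** We call $J$ a *one-homogeneous regularization* if, in addition, $J\geq0$, $J(0)=0$ and $J(cu)=cJ(u)$ for all $c>0$. Symmetry is not required.

Such a $J$ is the support function of the closed convex set $K=\partial J(0)$, which contains $0$. Let $\Pi$ be the projection onto $K$, and let $N(q)$ be the normal cone of $K$ at $q$. For $q\in K$ we have

$$q\in\partial J(u)\iff\langle q,u\rangle=J(u)\iff u\in N(q), \tag{2.3}$$

and $P_tf=f-t\,\Pi(f/t)$. The inverse scale space flow $W_\tau f=w(\tau)$ of a one-homogeneous regularization is

$$\partial_\tau q(\tau)=f-w(\tau),\qquad q(\tau)\in\partial J(w(\tau)),\qquad q(0)=0. \tag{2.4}$$

Here $q$ is the gradient flow of $J^*-\langle f,\cdot\rangle$, so it is Lipschitz and unique. We take the right continuous version of $w$, for which $w(\tau)$ is the projection of $f$ onto $N(q(\tau))$. In particular $\|W_\tau f\|\leq\|f\|$. Monotonicity of $\partial J$ gives $\|q(\tau;f)-q(\tau;g)\|\leq\tau\|f-g\|$, and uniqueness gives the scaling laws

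$$S_tf=t\,S_1(f/t),\qquad q(\tau;f)=q(1;\tau f),\qquad W_\tau f=\tau^{-1}W_1(\tau f). \tag{2.5}$$

### 2.2 Known equivalence results

The identity $S_t=P_t$ was proved for the discrete one-dimensional total variation in [SWB+04] and for $\|\operatorname{div}u\|_1$ in [BCNO11]. In [BGM+16] it was proved for polyhedral seminorms satisfying

$$\langle z,\partial^\circ J(u)\rangle=\|\partial^\circ J(u)\|^2\qquad\text{for all }u\text{ and all }z\in\partial J(u), \tag{MINSUB}$$

and in particular for $\|Tu\|_1$ with diagonally dominant $TT^T$. For absolutely one-homogeneous $J$ on a Hilbert space, [BBCN21] shows that $S_t=P_t$ if the subgradients $p(t)$ are eigenvectors, that is, $p(t)\in\partial J(p(t))$. Under the same assumption it is shown there that $p$ has orthogonal increments and that $w(1/t)=u(t)+tp(t)$.

Conditions for equivalence on graphs are discussed in [KSS19]. For a polytope $K$, it is proved in [GNR25] that the curves $\tau\mapsto\Pi(\tau f)$ never leave a face if and only if each face contains the point of minimal norm of its affine hull, which is (MINSUB). All of these results compare with the fixed penalty $J$. The related question of whether iterates of smooth gradient fields are again gradient fields is studied in [CR22].

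**Example 1.** Let $J(x,y)=3|x|+|x-y|$ and $f=(1,0)$. Then $p(t)$ equals $(4,-1)$ on $[0,\frac15)$, $(2,1)$ on $[\frac15,\frac3{10})$ and $(0,1)$ on $[\frac3{10},\frac25)$. Hence $S_{1/3}f=(0,\frac1{15})$, whereas $P_{1/3}f=0$ because $3f\in K$. Moreover, the vertex $(4,-1)$ of $K$ leaves $\partial J(u(t))$ after $t=\frac15$. Thus Theorems 6 and 7 of [MB11] both need a further hypothesis.

## 3 Variational Maps and Eigenvectors

**Definition 2.** A map $U:H\to H$ is called *variational* if there is a function $R:H\to\mathbb R\cup\{\infty\}$, not identically $\infty$, such that $Uf$ is a global minimizer of (1.1) for every $f\in H$.

We require no convexity or continuity of $R$, and no uniqueness of the minimizer. The following observation goes back to [Mor65] for convex $R$; see [GN20] for general $R$.

**Lemma 1.** *If $U$ is variational, there is a convex function $\psi:H\to\mathbb R$ with $\psi(0)=0$ and $Uf\in\partial\psi(f)$ for all $f$. Whenever a continuous map $U$ satisfies such an inclusion, $\psi$ is continuously differentiable and $U=\nabla\psi$.*

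*Proof.* The supremum $\psi(f)=\sup_v\big(\langle f,v\rangle-\frac12\|v\|^2-R(v)\big)$ is attained at $v=Uf$. Hence $\psi$ is finite and convex with $Uf\in\partial\psi(f)$, and we may subtract $\psi(0)$. The second claim follows from

$$0\leq\psi(g)-\psi(f)-\langle Uf,g-f\rangle\leq\langle Ug-Uf,g-f\rangle.\qquad\square$$

We give a name to the sufficient condition of [BBCN21].

**Definition 3.** A one-homogeneous regularization has the *eigenvector property* if every minimal subgradient $p=\partial^\circ J(u)$ satisfies $p\in\partial J(p)$.

Both of our necessity proofs will end with the following test.

**Lemma 2.** *Let $J$ be a one-homogeneous regularization such that*

$$f-\Pi f\in N(\Pi(2f))\qquad\text{for all }f\in H. \tag{3.1}$$

*Then $J$ has the eigenvector property.*

*Proof.* Let $z\in K$, $\nu\in N(z)$ and $\epsilon>0$. For $f=z+\epsilon\nu$ we have $\Pi f=z$. Thus (3.1) and (2.3) give $\langle\nu,\Pi(2z+2\epsilon\nu)\rangle=J(\nu)=\langle\nu,z\rangle$. Letting $\epsilon\to0$ yields

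$$\langle\nu,\Pi(2z)-z\rangle=0. \tag{3.2}$$

Now let $p=\partial^\circ J(u)$. For $c>0$ put $z_c=\Pi(cu)=c(u-P_{1/c}u)$ and $y_c=\Pi(2z_c)$. We use first (3.2) with $\nu=cu-z_c$, then $u\in N(p)$, and finally $cu-z_c\in N(z_c)$, to obtain

$$\langle z_c,y_c-z_c\rangle=c\langle u,y_c-z_c\rangle\leq c\langle u,p-z_c\rangle\leq\langle z_c,p-z_c\rangle.$$

As $c\to\infty$ we have $z_c\to p$ and $y_c\to y=\Pi(2p)$, so $\langle p,y-p\rangle\leq0$. The projection inequality $\langle2p-y,p-y\rangle\leq0$ then gives

$$\|y-p\|^2\leq\langle p,y-p\rangle\leq0.$$

Therefore $\Pi(2p)=p$, which means $p\in N(p)$. □

## 4 The Scale Space Flow as a Variational Method

### 4.1 Equivalence with the original penalty

We first describe the identity $S_t=P_t$. No homogeneity is needed for this step.

**Theorem 1.** *For a convex, lower semicontinuous $J$ with dense domain, the following statements are equivalent.*

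1. *$S_t=P_t$ for all $t>0$.*
2. *Along every trajectory, $\langle p(s),p(t)\rangle=\|p(t)\|^2$ for $0<s\leq t$.*
3. *Along every trajectory, $p(s)\in\partial J(u(t))$ for $0<s\leq t$.*

*For $H=\mathbb R^n$ they hold if and only if (MINSUB) holds and every trajectory consists of finitely many affine pieces. In that case $\partial J(u(t))$ is nondecreasing in $t>0$, and $p$ takes at most $n$ nonzero values.*

*Proof.* We will use the elementary implication

$$z\in\partial J(a),\quad J(b)-J(a)=\langle z,b-a\rangle\quad\Longrightarrow\quad z\in\partial J(b). \tag{4.1}$$

- Assume 1. The function $r\mapsto\frac12\|u(r)-f\|^2+tJ(u(r))$ is minimal at $r=t$. Differentiating there gives
$$\langle f-u(t),p(t)\rangle=t\|p(t)\|^2 \tag{4.2}$$
for almost every $t$, and by right continuity for all $t>0$. Starting at $u(s)$ instead of $f$, we get $\langle u(s)-u(t),p(t)\rangle=(t-s)\|p(t)\|^2$. The right derivative in $s$ gives 2.

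- Assume 2. Then
$$J(u(t))-J(u(s))=-\int_s^t\langle p(s),p(r)\rangle\,dr=\langle p(s),u(t)-u(s)\rangle,$$
and (4.1) gives 3.

- Assume 3. The closed convex set $\partial J(u(t))$ contains the mean $(u(\epsilon)-u(t))/(t-\epsilon)$ of $p$ over $(\epsilon,t)$. Hence it contains $(f-u(t))/t$, which is the optimality condition for (2.1).

Now let $H=\mathbb R^n$ and assume 1–3. For $z\in\partial J(v)$ the datum $f=v+z$ has $u(1)=P_1f=v$, so (4.2) gives (MINSUB). Suppose that $p(s_1),\dots,p(s_m)$ are distinct and nonzero, with $s_1<\dots<s_m$. By 2, the $m$ nonzero vectors

$$p(s_1)-p(s_2),\ \dots,\ p(s_{m-1})-p(s_m),\ p(s_m)$$

are mutually orthogonal, so $m\leq n$. Statement 2 also gives

$$\|p(s)-p(t)\|^2=\|p(s)\|^2-\|p(t)\|^2\qquad(s\leq t), \tag{4.3}$$

so each value of $p$ is taken on an interval.

Conversely, assume (MINSUB) and finitely many pieces. If $u$ is affine on $[s,t]$ with $s>0$, and $z\in\partial J(u(s))$, then

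$$J(u(t))-J(u(s))=-(t-s)\|p(s)\|^2=\langle z,u(t)-u(s)\rangle.$$

By (4.1) we have $\partial J(u(s))\subset\partial J(u(t))$. Going through the pieces gives this inclusion for all $0<s\leq t$, and hence 3. □

In particular, the monotonicity of the index set in [MB11, Theorem 6] is necessary for $S_t=P_t$, as well as sufficient. Notice also that in $\mathbb R^n$ the identity $S_t=P_t$ forces polygonal trajectories, even if $J$ is not polyhedral.

### 4.2 Arbitrary penalties

We now show that for one-homogeneous regularizations nothing is gained by allowing other penalties. The scaling law and the semigroup property give two differential equations for a potential of $S_t$, and their compatibility forces statement 3 above.

**Theorem 2.** *For a one-homogeneous regularization $J$ the following statements are equivalent.*

1. *$S_t$ is variational for some $t>0$.*
2. *$S_t=P_t$ for all $t>0$.*
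3. *$J$ has the eigenvector property.*

*Proof.* Clearly 2 implies 1. We prove the other implications separately.

**1 implies 2.** By Lemma 1 and (2.5) we have $S_1=\nabla\psi$ with $\psi(0)=0$. Put $\psi_r(g)=r^2\psi(g/r)$ for $r>0$. Then

$$\nabla\psi_r=S_r,\qquad r\,\partial_r\psi_r(g)=2\psi_r(g)-\langle g,S_rg\rangle,\qquad|\psi_r(g)|\leq\tfrac12\|g\|^2, \tag{4.4}$$

where the bound follows from $S_r0=0$ and nonexpansiveness. Fix a trajectory and define, for $0<s<t$,

$$\Lambda(s,t)=\psi_{t-s}(u(s)),\qquad V(s,t)=\frac{2\Lambda(s,t)-\langle u(s),u(t)\rangle}{t-s}.$$

Both functions are locally Lipschitz. Since $S_{t-s}u(s)=u(t)$, equation (4.4) and the chain rule give

$$\partial_t\Lambda=V,\qquad L:=\partial_s^+\Lambda=-V-\langle p(s),u(t)\rangle. \tag{4.5}$$

Differentiating the definition of $V$, we obtain

$$\partial_s^+V=\frac{2L+\langle p(s),u(t)\rangle+V}{t-s}=\frac{L}{t-s}. \tag{4.6}$$

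For $s<t_1<t_2$ we have $\Lambda(s,t_2)-\Lambda(s,t_1)=\int_{t_1}^{t_2}V(s,t)\,dt$. By dominated convergence we may take the right derivative in $s$ under the integral, so

$$L(s,t_2)-L(s,t_1)=\int_{t_1}^{t_2}\frac{L(s,t)}{t-s}\,dt.$$

The function $L(s,\cdot)$ is continuous, and therefore $L(s,t)=\beta(s)(t-s)$ for some number $\beta(s)$.

On the other hand, $\|u(t)\|\leq\|f\|$ and $|V|\leq2\|f\|^2/(t-s)$. By (4.5), $L(s,t)$ stays bounded as $t\to\infty$. Hence $\beta(s)=0$ and $L\equiv0$.

Now (4.6) shows that $V$ does not depend on $s$. By (4.5), neither does

$$\langle p(s),u(t)\rangle=J(u(s))+\langle p(s),u(t)-u(s)\rangle.$$

Letting $s\uparrow t$ identifies its value as $J(u(t))$. Since $p(s)\in K$, this means $p(s)\in\partial J(u(t))$, and Theorem 1 gives 2.

**2 implies 3.** We have $u(1)=f-\Pi f$, and $\Pi(2f)=2(f-u(\frac12))$ is the mean of $p$ over $(0,\frac12)$. By Theorem 1 this mean lies in $\partial J(u(1))$. This is (3.1), and Lemma 2 applies.

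**3 implies 2.** We repeat the argument of [BBCN21, Theorem 4.5]. For fixed $s>0$, the function $t\mapsto J(u(t))-\langle p(s),u(t)\rangle$ is nonnegative and vanishes at $t=s$. Its right derivative is

$$\langle p(s),p(t)\rangle-\|p(t)\|^2\leq J(p(t))-\|p(t)\|^2=0.$$

Thus it vanishes for all $t\geq s$, and Theorem 1 gives 2. □

## 5 The Inverse Scale Space Flow as a Variational Method

### 5.1 A nonconvex variational principle

The map $W_\tau$ is typically discontinuous, in which case it cannot come from a convex penalty. Under the eigenvector property it nevertheless computes a global minimizer of an explicit functional.

**Theorem 3.** *Let $J$ be a one-homogeneous regularization with the eigenvector property. Then, for all $f\in H$ and $\tau>0$, the element $W_\tau f$ is a global minimizer of*

$$E_\tau(v)=\|v-f\|^2+\tau^{-2}\|\partial^\circ J(v)\|^2. \tag{5.1}$$

*The minimal value is $\|f-P_{1/\tau}f\|^2$. For each $f$, the minimizer is unique for all but countably many $\tau$.*

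*Proof.* We write $t=1/\tau$. By Theorem 2 we have $u(t)=P_tf$. Define

$$q(\tau)=\Pi(\tau f)=\frac{f-u(t)}t\in\partial J(u(t)).$$

We proceed in four steps.

1. *Identification of the flow* (compare [BBCN21, Theorem 4.6]). The function $q$ is Lipschitz with $q(0)=0$, and $\partial_\tau q=f-u(t)-tp(t)$ almost everywhere. By (4.2) and the eigenvector property,
$$\langle q(\tau),p(t)\rangle=\|p(t)\|^2=J(p(t)).$$
Hence the convex cone $N(q(\tau))$ contains both $u(t)$ and $p(t)$. Thus $q$ solves (2.4), and $w(\tau)=u(t)+tp(t)$ for almost every $\tau$.

2. *Lower bound.* Abbreviate $u=u(t)$ and $q=q(\tau)$, so that $f=u+tq$. For any $v$ and $z\in\partial J(v)$, monotonicity of $\partial J$ gives
$$\|v-f\|^2+t^2\|z\|^2-t^2\|q\|^2=\|u+tz-v\|^2+2t\langle q-z,u-v\rangle\geq0. \tag{5.2}$$
Therefore $E_\tau\geq t^2\|q\|^2=\|f-u\|^2$.

3. *Attainment.* Put $\hat p=(w(\tau)-u)/t$. By step 1 and the right continuity of $w$, we have $\hat p=\lim p(t_j)$ for some sequence $t_j\uparrow t$. The graph of $\partial J$ is closed, so $u$ and $\hat p$ both lie in $N(\hat p)$. Hence $\hat p\in\partial J(w(\tau))$. Passing to the limit in (4.2) gives $\langle q,\hat p\rangle=\|\hat p\|^2$, and thus
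$$E_\tau(w(\tau))\leq t^2\|q-\hat p\|^2+t^2\|\hat p\|^2=t^2\|q\|^2.$$

4. *Uniqueness.* By (4.3), which follows from statement 2 of Theorem 1 in any Hilbert space, $p$ has at most countably many discontinuities. Let $p$ be continuous at $t$, let $v$ be a minimizer, and put $z=\partial^\circ J(v)$. Equality in (5.2) gives $v=u+tz$ and
$$0=\langle q-z,u-v\rangle=\big(J(u)-\langle z,u\rangle\big)+\big(J(v)-\langle q,v\rangle\big).$$
Both brackets are nonnegative, so $z\in\partial J(u)$. Let $m(r)=\|f-u(r)\|^2$, whose derivative is $2r\|p(r)\|^2$ by (4.2). For $r<t$, step 2 gives
$$m(r)\leq E_{1/r}(v)=m(t)-(t^2-r^2)\|z\|^2.$$
Dividing by $t-r$ and letting $r\uparrow t$, we find $\|z\|\leq\|p(t)\|$. Since $p(t)$ is the minimal subgradient at $u$, we get $z=p(t)$. This determines $v$. □

### 5.2 Necessity of the eigenvector property

**Theorem 4.** *Let $J$ be a one-homogeneous regularization. If $W_\tau$ is variational for some $\tau>0$, then $J$ has the eigenvector property.*

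*Proof.* By Lemma 1 and (2.5) there is a convex function $\psi$ with $\psi(0)=0$ such that $W_\tau f\in\partial\psi^\tau(f)$ for all $\tau>0$, where $\psi^\tau(f)=\tau^{-2}\psi(\tau f)$. From $\|W_\tau f\|\leq\|f\|$ we get $0\leq\psi^\tau(f)\leq\|f\|^2$. Hence $\Theta=\int_0^1\psi^\tau\,d\tau$ is finite, convex and nonnegative. It has the subgradient

$$\int_0^1W_\tau f\,d\tau=f-q(1;f)$$

at $f$. This expression is Lipschitz in $f$, so it equals $\nabla\Theta(f)$ by Lemma 1. We fix $f$, put $d=\|f-\Pi f\|$, and compare $\Theta(f)$ with $d^2/2$ in two ways.

- Since $q(1;x)\in K$, we have $\|\nabla\Theta(x)\|\geq\operatorname{dist}(x,K)$ for every $x$. Let $x(r)$ solve $x'=-\nabla\Theta(x)$ with $x(0)=f$, and let $\ell(r)$ be its arc length. Then $\ell'=\|\nabla\Theta(x)\|\geq d-\ell$, so $\lim_{r\to\infty}\ell(r)\geq d$. Using $\Theta\geq0$ we obtain
$$\Theta(f)\geq\int_0^\infty(\ell')^2\,dr\geq\int_0^\infty(d-\ell)_+\,\ell'\,dr=\frac{d^2}2. \tag{5.3}$$

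- Integrating $\nabla\Theta$ along the segment from $0$ to $f$ and using (2.5) gives
$$\Theta(f)=\frac12\|f\|^2-\int_0^1\langle f,q(\tau)\rangle\,d\tau.$$
By (2.4) we have $\frac{d}{d\tau}\frac12\|q-\Pi f\|^2=\langle f-w,q-\Pi f\rangle$. We integrate this identity over $(0,1)$ and eliminate $\int\langle f,q\rangle$, which yields
$$\Theta(f)=\frac{d^2}2-\frac12\|q(1)-\Pi f\|^2-\int_0^1\langle w(\tau),q(\tau)-\Pi f\rangle\,d\tau. \tag{5.4}$$

The integrand in (5.4) equals $J(w(\tau))-\langle w(\tau),\Pi f\rangle$ and is nonnegative. Comparing (5.3) and (5.4), we conclude that for every $f$

$$q(1;f)=\Pi f,\qquad W_\tau f\in N(\Pi f)\quad\text{for almost every }\tau\in(0,1).$$

We apply the second statement to the datum $2f$ and integrate over $(0,\frac12)$. Since $q(\frac12;2f)=q(1;f)=\Pi f$, we get

$$f-\Pi f=\int_0^{1/2}W_\tau(2f)\,d\tau\in N(\Pi(2f)).$$

Lemma 2 completes the proof. □

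Theorems 2, 3 and 4 together answer the question from the introduction.

**Conclusion 1.** *Let $J$ be a one-homogeneous regularization. If $J$ has the eigenvector property, then at all positive times the scale space flow solves (2.1) and the inverse scale space flow minimizes (5.1). Otherwise neither flow is variational at any positive time.*

Consequently, a single datum with $S_tf\neq P_tf$ excludes every penalty for both flows. This applies to Example 1, and to the isotropic total variation in the continuous setting of the counterexample in [Jal16].

### 5.3 Forward operators

Let $J$ be a polyhedral one-homogeneous regularization on $\mathbb R^n$, and let $A$ be a matrix with $n$ columns. The flow solved by the adaptive inverse scale space method of [MB11] is

$$\partial_\tau p=A^T(f-Au),\qquad p\in\partial J(u),\qquad p(0)=0, \tag{5.5}$$

where we take $Au$ right continuous. On $H=\operatorname{range}(A)$ we define the one-homogeneous regularization $J_A(v)=\min\{J(u)\mid Au=v\}$.

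**Conclusion 2.** *In this setting, fix $\tau>0$. There is a penalty $R$ such that, for every $f$, some solution $u(\tau)$ of (5.5) minimizes $\frac12\|Au-f\|^2+R(u)$, if and only if $J_A$ has the eigenvector property. In that case every solution $u(\tau)$ minimizes*

$$\|Au-f\|^2+\tau^{-2}\inf\{\|z\|^2\mid A^Tz\in\partial J(u)\}. \tag{5.6}$$

*Proof.* We may assume $f\in H$, and we may restrict $z$ to $H$. The inclusion $A^Tz\in\partial J(u)$ says that $u$ minimizes $J-\langle z,A\,\cdot\rangle$. It is therefore equivalent to the two conditions $z\in\partial J_A(Au)$ and $J(u)=J_A(Au)$. Hence the solutions of (5.5) are given by $p=A^Tq$, $Au=w$ and $J(u)=J_A(w)$, where $(q,w)$ solves (2.4) for $J_A$.

If $R$ exists, then $W_\tau$ is variational with penalty $\inf\{R(u)\mid Au=v\}$, and Theorem 4 applies. Conversely, the functional (5.6) equals $E_\tau(Au)$, formed with $J_A$, if $J(u)=J_A(Au)$, and it is infinite otherwise. Theorem 3 gives the claim. □

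In the language of inverse problems, the penalty in (5.6) is the squared norm of the smallest source element of $u$.

## 6 Scale Space Flows for Arbitrary Finite Polyhedral Functions

Without homogeneity, or without nonnegativity, a new penalty can help. In this section $J:\mathbb R^n\to\mathbb R$ is any convex polyhedral function.

We first recall the structure of the flow, compare [MB11]. The right continuous function $p$ takes only finitely many values. If it switches from $p_{k-1}$ to $p_k$ at time $t_k$, then both vectors lie in $\partial J(u(t_k))$, and $p_k$ is the minimal subgradient there. Hence $\|p_k\|<\|p_{k-1}\|$, so there are finitely many switching times $0<t_1<\dots<t_m$. We set $t_0=0$ and $t_{m+1}=\infty$. The *jumps* $\delta_k=p_{k-1}-p_k$ satisfy

$$c_k:=\langle\delta_k,p_{k-1}\rangle\geq\|\delta_k\|^2>0.$$

**Theorem 5.** *Let $J:\mathbb R^n\to\mathbb R$ be convex and polyhedral. Then $S_t$ is variational for every $t>0$ if and only if, for almost every $f$, any two jumps of the trajectory starting at $f$ are parallel or orthogonal. In that case the penalties can be chosen convex.*

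*Proof.* Fix one of the finitely many sequences $(p_0,\dots,p_m)$ that occur, and let $D$ be the set of data that produce it. For $f\in D$ and $t\in[t_k,t_{k+1})$ we have

$$u(t)=g_k-tp_k,\qquad g_k=f-\sum_{j\leq k}t_j\delta_j.$$

Since $p_{k-1},p_k\in\partial J(u(t_k))$, we have $\langle\delta_k,u(t_k)\rangle=J^*(p_{k-1})-J^*(p_k)$, that is,

$$c_kt_k=\langle\delta_k,g_{k-1}\rangle-J^*(p_{k-1})+J^*(p_k).$$

By induction, $t_k$ and $g_k$ are affine functions of $f\in D$. The linear part $M_k$ of $g_k$ satisfies $M_0=I$ and

$$M_k=M_{k-1}-\delta_k(\nabla t_k)^T=\Big(I-\frac{\delta_k\delta_k^T}{c_k}\Big)M_{k-1}. \tag{6.1}$$

By uniqueness of the flow, $D$ is described by the inequalities $0<t_1<\dots<t_m$ and by the requirement that the $k$-th segment, or the final ray, lies in the convex set $\partial J^*(p_k)$. Hence $D$ is convex, and almost every $f$ is an interior point of its set $D$. At such a point, $t_k(f-\epsilon p_0)=t_k(f)-\epsilon$ for small $\epsilon>0$ and $1\leq k\leq m$, so $\nabla t_k\neq0$. Moreover, $S_t$ has the Jacobian $M_k$ there whenever $t_k<t<t_{k+1}$. We now prove the two implications.

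- Assume that all $S_t$ are variational, and let $f$ be an interior point of $D$. By Lemma 1 each $S_t$ is a gradient, so each $M_k$ is symmetric. Let $j<k$, choose $s\in(t_j,t_{j+1})$ and $t\in(t_k,t_{k+1})$, and write $S_{t-s}=\nabla\psi$. Near $f$, the function $\psi\circ S_s$ has the gradient $M_jS_t$ and the Hessian $M_jM_k$. This matrix must be symmetric, so all the $M_k$ commute.

  The symmetric rank-one matrices $M_{k-1}-M_k=\delta_k(\nabla t_k)^T$ are nonzero multiples of $\delta_k\delta_k^T$, and they commute as well. Hence any two jumps are parallel or orthogonal.

- Assume the condition on the jumps. Then, for every $D$ with interior points, the factors in (6.1) commute. Each of them is symmetric with eigenvalues in $[0,1]$, so the same holds for $M_k$. For fixed $t$, the data in $D$ with $t=t_k(f)$ form a null set. Thus the nonexpansive map $S_t$ has a symmetric, positive semidefinite Jacobian almost everywhere, and by mollification it is the gradient of a convex function. By [Mor65], every nonexpansive gradient of a convex function is the proximal map of a proper, lower semicontinuous, convex function. □

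**Example 2.** Let $J(x,y)=x+y+\max(0,x,x+y)$. Then $J^*$ is the indicator function of the triangle with vertices $(1,1)$, $(2,1)$ and $(2,2)$, so $J$ belongs to the class considered in [MB11, Theorem 7]. For almost every datum, the sequence of values of $p$ is a final part of

$$(2,2),\,(2,1),\,(1,1)\qquad\text{or of}\qquad(2,2),\,(1,1).$$

By Theorem 5 the flow is variational at all times. However, (MINSUB) fails at $u=0$, so $S_t\neq P_t$. Thus the assumption $J\geq0$ in Theorem 2 cannot be dropped.

## 7 Examples

### 7.1 Regularizations of the form $\|Tu\|_1$

For these regularizations it suffices to test the vertices of $K$.

**Proposition 1.** *Let $J(u)=\|Tu\|_1$ on $\mathbb R^n$, where $T$ has no zero row. Then $J$ has the eigenvector property if and only if*

$$s_i\,(TT^Ts)_i\geq0\qquad\text{for all }i \tag{7.1}$$

*holds for every vector $s=\operatorname{sign}(Tu)$ without zero entries.*

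*Proof.* For such $u$ and $s$, the only subgradient at $u$ is $p=T^Ts$. It satisfies $p\in\partial J(p)$ exactly if $\langle s,Tp\rangle=\|Tp\|_1$, which is (7.1). This proves necessity.

Now assume (7.1) and let $p=\partial^\circ J(u)$ for an arbitrary $u$. Let $F$ be the face of the polytope $K$ that contains $p$ in its relative interior. Then $F\subset\partial J(u)$, so $p$ is orthogonal to $F-F$. We write $F=\partial J(v)$ and $\sigma=\operatorname{sign}(Tv)$, so that

$$F=\{T^T\xi\mid\|\xi\|_\infty\leq1,\ \xi_i=\sigma_i\text{ whenever }\sigma_i\neq0\}.$$

- If $\sigma_i=0$, the $i$-th row of $T$ is parallel to $F$. Hence $(Tp)_i=0$.
- If $\sigma_i\neq0$, we use that each vertex of $F$ equals $T^Ts$ with $s=\operatorname{sign}(T(v+\epsilon h))$, for a suitable generic $h$ and small $\epsilon>0$. All these $s$ have $s_i=\sigma_i$. Since $p$ is a convex combination of these vertices, (7.1) gives $\sigma_i(Tp)_i\geq0$.

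Writing $p=T^T\xi$ with $\xi$ as above, we obtain $\|p\|^2=\langle\xi,Tp\rangle=\|Tp\|_1$. Thus $p\in\partial J(p)$. □

If the rows of $T$ are linearly independent, all sign vectors occur. Then (7.1) says that $G=TT^T$ is diagonally dominant, that is, $G_{ii}\geq\sum_{j\neq i}|G_{ij}|$ for all $i$. In this case the sufficient condition of [BGM+16] is therefore necessary, even if arbitrary penalties are allowed.

### 7.2 Sparse regression

Let $J(u)=\|u\|_1$ and let $A$ be injective. Then $J_A(v)=\|Tv\|_1$ with $T=(A^TA)^{-1}A^T$ and $TT^T=(A^TA)^{-1}$. By Conclusion 2, the flow (5.5) is a penalized least squares method if and only if $(A^TA)^{-1}$ is diagonally dominant. This condition is known to make the support grow monotonically along the lasso path [DSB+11]; compare the positive cone condition of [EHJT04].

If it holds, (MINSUB) allows us to compute the minimal subgradient of $J_A$ on the affine hull of the subdifferential. Hence $u(\tau)$ is a global minimizer of

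$$\|Au-f\|^2+\tau^{-2}\operatorname{sign}(u_I)^T(A_I^TA_I)^{-1}\operatorname{sign}(u_I),\qquad I=\operatorname{supp}(u).$$

For orthonormal columns this is the $\ell^0$ problem.

### 7.3 Total variation on weighted graphs

**Proposition 2.** *Let $J(u)=\sum_{i<j}a_{ij}|u_i-u_j|$ on $\mathbb R^n$, with symmetric weights $a_{ij}\geq0$. Each of the two flows is variational if and only if*

$$\sum_{k\neq i,j}|a_{ik}-a_{jk}|\leq2a_{ij}\qquad\text{for all }i\neq j\text{ with }a_{ij}>0. \tag{7.2}$$

*The same condition is necessary and sufficient for $S_t=P_t$.*

*Proof.* By Conclusion 1 and Proposition 1 we have to check (7.1), and we may assume that $u$ has distinct entries. With $p_i=\sum_ka_{ik}\operatorname{sign}(u_i-u_k)$, condition (7.1) asks that $p_i\geq p_j$ whenever $a_{ij}>0$ and $u_i>u_j$. We have

$$p_i-p_j=2a_{ij}+\sum_{k\neq i,j}\big(a_{ik}\operatorname{sign}(u_i-u_k)-a_{jk}\operatorname{sign}(u_j-u_k)\big).$$

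The $k$-th term equals $a_{ik}-a_{jk}$, $a_{ik}+a_{jk}$ or $a_{jk}-a_{ik}$, according to whether $u_k$ lies below, between or above $u_j$ and $u_i$. These positions can be chosen independently. Hence the smallest value of $p_i-p_j$ is $2a_{ij}-\sum_{k\neq i,j}|a_{ik}-a_{jk}|$. □

For unit weights, (7.2) says that for each edge at most two further vertices are adjacent to exactly one of its endpoints. This holds for complete graphs. Among connected triangle-free graphs it holds exactly for paths, cycles and the star with three leaves, so it fails on every grid of size at least $2\times3$. On a path with successive edge weights $b_1,\dots,b_{n-1}>0$ it says that the sequence $0,b_1,\dots,b_{n-1},0$ is concave.

**Example 3.** Consider the path with unit weights. By (MINSUB), the minimal subgradient of a nonconstant signal $v$ is constant on each maximal plateau $C$ of $v$. Its sum over $C$ is $\pm2$ for an interior local extremum, $\pm1$ for the two boundary plateaus, and $0$ otherwise. By Theorem 3, the one-dimensional total variation inverse scale space flow globally minimizes

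$$\|v-f\|^2+\frac1{\tau^2}\Big(\sum_{C\text{ interior extremum}}\frac4{|C|}+\sum_{C\text{ at the boundary}}\frac1{|C|}\Big),$$

where the bracket is zero for constant $v$. The penalty depends on the widths of the extrema and not on their heights, which reflects the preservation of contrast by this flow.

## 8 Conclusions

We have determined when the two multiscale flows of a nonnegative one-homogeneous regularization are penalized least squares methods. The eigenvector property, previously known to be sufficient for $S_t=P_t$, is necessary for either flow to be variational with any penalty at a single time. When it holds, the inverse scale space flow computes global minimizers of a functional that generalizes the $\ell^0$ and rank penalties. For finite polyhedral functions, the scale space flow is variational at all times exactly if, along almost every trajectory, the jumps of its velocity are pairwise parallel or orthogonal.

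We have not treated the inverse scale space flow of regularizations that are not homogeneous, a fixed number of Bregman iterations, or fidelity terms other than the squared norm defining the flow. These are natural directions for further work.
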